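\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{times,amsmath,amsfonts,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\NE}{\mathbf{\bar{x}}}
\newcommand{\Int}{\Delta^{\circ}}

\title{An Elementary Proof of Convergence for\\ Multi-Agent Q-Learning Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning agents need not settle at an equilibrium, but enough exploration forces them to. Hussain, Belardinelli and Piliouras showed that, in any finite game with $N$ players and influence bound $\delta$, smooth Q-Learning converges to a unique Quantal Response Equilibrium once every exploration rate exceeds $\delta(N-1)$.

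We prove this theorem from one scalar linear differential equation and one algebraic identity. Together they show that the long-run spread of the rewards is at most a fixed fraction of itself, and so is zero. Existence, uniqueness and convergence then follow together. The proof uses no monotonicity, Lyapunov function, fixed point theorem or differential inequality.

As a supplement, we show that sharpening one estimate lowers the threshold to $\delta(N-1)/2$, which is optimal.
\end{abstract}

\section{Introduction}

When several agents learn at once, each of them changes the rewards that the others are trying to learn. This feedback can sustain cycles or chaos, particularly in games with many players \cite{sanders}. Exploration weakens the feedback, and the main theorem of Hussain, Belardinelli and Piliouras \cite[Theorem 1]{hbp} gives an amount of it which makes Q-Learning converge in every finite game.

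The hypothesis of that theorem is elementary: it compares the exploration rates with the largest effect one agent can have on another's reward. Its proof, however, passes through variational inequalities, monotone games and convex duality. This contrast leads to our question:
\begin{center}
\textit{Can convergence be read off directly from the Q-Learning equation?}
\end{center}

\paragraph*{Main Contribution.} We show that it can. Collect the limit points of all trajectories into a single set, and let $R$ be the largest variation of any reward over this set. An agent's log-odds, multiplied by its exploration rate, are averages of past reward differences. They therefore vary over the set by at most $2R/T$, where $T$ is the smallest exploration rate. Such a change in log-odds moves a reward by at most $\delta R/T$ per opponent. Hence
\[
R \le \frac{\delta(N-1)}{T}\,R,
\]
so that $R=0$, and the set is a single equilibrium. The complete proof, in Section \ref{sec:sufficient}, needs only calculus and the compactness of the simplex.

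\paragraph*{Related Work.} The proof in \cite{hbp} rests on a theorem of Melo \cite{melo}, by which sufficient exploration makes the entropy-perturbed game strongly monotone. It then shows that a Bregman divergence decreases along Follow the Regularised Leader dynamics, and specialises to Q-Learning. Later papers refine the result for network games \cite{hlbp,leonte}.

The closest approach to ours is by contraction. Cominetti, Melo and Sorin \cite{cms} study a related payoff-based dynamic, also under a bound on unilateral influence. They obtain a globally attracting rest point from a contraction in the maximum norm. Funai \cite{funai} gives convergence conditions for a wider family of adaptive learning rules. Recently, Wang \cite{wang} found the sharp Euclidean contraction threshold for logit dynamics with affine rewards. We share with these works, and with Dobrushin's uniqueness condition \cite{dobrushin}, the principle that weak enough feedback admits only one outcome. Section \ref{sec:discussion} compares the proofs.

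Our ingredients have precedents. Log-odds coordinates for Q-Learning appear in \cite{sato,kianercy}. Proving convergence by bounding the size of a limit set by a fraction of itself is Sontag's small-gain principle for asymptotic amplitudes \cite{sontag}. We apply this idea to all trajectories together. The identity in Step 2 is a case of the Binet--Cauchy formula, and estimates by cross-ratios go back to Birkhoff \cite{birkhoff}. Our contribution is to combine these into a direct proof, which assumes none of the cited results.

Section \ref{sec:prelims} fixes the model. Section \ref{sec:results} proves the theorem of \cite{hbp} (Theorem \ref{thm:main}) and then states its sharp form (Theorem \ref{thm:sharp}). The Appendix is needed only for the latter.

\section{Preliminaries}\label{sec:prelims}

The setting is that of \cite{hbp}.

\subsection{Game Model}

A finite game $\Gamma$ has agents $k=1,\dots,N$. Agent $k$ has a finite action set $S_k$, an exploration rate $T_k>0$, and a strategy $\x_k$ in the simplex $\Delta_k$ of probability vectors on $S_k$. Joint strategies form the set $\Delta=\times_k\Delta_k$, and those with all coordinates positive form $\Int$. The \emph{reward} $r_{ki}(\x)$ is the expected payoff of action $i\in S_k$ when the opponents draw their actions independently:
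\[
r_{ki}(\x)=\sum_{s_{-k}} r_{ki}(s_{-k})\prod_{l\ne k}x_{l s_l}.
\]
Here $s_{-k}=(s_l)_{l\neq k}$ ranges over the opponents' pure profiles, and the payoffs $r_{ki}(s_{-k})$ are arbitrary real numbers.

\begin{definition}[Influence Bound]
The \emph{influence bound} of $\Gamma$ is the least $\delta\ge0$ such that
$|r_{ki}(s_{-k})-r_{ki}(\tilde s_{-k})|\le\delta$
for all $k$ and $i$, whenever $s_{-k}$ and $\tilde s_{-k}$ differ in the action of a single opponent.
\end{definition}

\begin{definition}[Quantal Response Equilibrium \cite{mp}]
A point $\NE\in\Delta$ is a \emph{Quantal Response Equilibrium} (QRE) if, for each $k$, the probabilities $\bar x_{ki}$ are proportional to $\exp(r_{ki}(\NE)/T_k)$.
\end{definition}

For $i,j\in S_k$, we write the \emph{log-odds} and the \emph{reward gap} as
\[
z_{kij}(\x)=\ln\frac{x_{ki}}{x_{kj}},\qquad g_{kij}(\x)=r_{ki}(\x)-r_{kj}(\x).
\]
The log-odds determine a point of $\Int$, since $1/x_{kj}=\sum_i e^{z_{kij}(\x)}$. In this notation, a QRE is a point $\NE\in\Int$ with
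\begin{equation}\label{eq:qre}
T_k\,z_{kij}(\NE)=g_{kij}(\NE)\qquad\text{for all }k,i,j.
\end{equation}

\subsection{Learning Model}

The \emph{smooth Q-Learning} dynamics \cite{sato,tuyls} are
\begin{equation}\label{eq:ql}
\frac{\dot x_{ki}}{x_{ki}}=r_{ki}(\x)-\langle\x_k,r_k(\x)\rangle-T_k\bigl(\ln x_{ki}-\langle\x_k,\ln\x_k\rangle\bigr).
\end{equation}
This defines a smooth vector field on $\Int$, and a \emph{trajectory} is a solution started anywhere in $\Int$. Every QRE is a constant trajectory, because at a QRE the quantity $r_{ki}-T_k\ln x_{ki}$ does not depend on $i$.

\begin{remark}
Positive initial probabilities are implicit in \cite{hbp} as well. If \eqref{eq:ql} is extended to the boundary by continuity, then an action with probability zero keeps probability zero, and no QRE can be approached.
\end{remark}

\section{Learning in Arbitrary Games}\label{sec:results}

\subsection{Convergence through Sufficient Exploration}\label{sec:sufficient}

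\begin{theorem}[{\cite[Theorem 1]{hbp}}]\label{thm:main}
Let $\Gamma$ be a finite game with $N$ agents and influence bound $\delta$, and suppose that $T_k>\delta(N-1)$ for every $k$. Then $\Gamma$ has exactly one QRE, and every trajectory of \eqref{eq:ql} converges to it.
\end{theorem}

\begin{proof}
The first two steps hold for any positive exploration rates. The hypothesis enters in the third.

\paragraph*{Step 1: Rewards Control Log-Odds.}
Fix $k,i,j$ and write $z=z_{kij}$ and $g=g_{kij}$. Subtracting \eqref{eq:ql} for $j$ from \eqref{eq:ql} for $i$ gives $\dot z=g-T_kz$, so
\begin{equation}\label{eq:average}
T_k\,z(\x(t))=e^{-T_kt}\,T_k\,z(\x(0))+\int_0^tT_ke^{-T_k(t-s)}\,g(\x(s))\,ds .
\end{equation}
This is a weighted average of the initial value and the past values of the bounded function $g$. All log-odds are therefore bounded, so each trajectory stays in a compact subset of $\Int$ and exists for all $t\ge0$.

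Let $\Omega\subset\Int$ be the nonempty set of all limit points, as $t\to\infty$, of all trajectories. In \eqref{eq:average}, the weight on the initial value and on any fixed bounded time interval tends to zero. Hence every limit point of $T_kz(\x(t))$ lies between $\liminf g(\x(t))$ and $\limsup g(\x(t))$. By compactness, both of these are values of $g$ on $\Omega$. Thus
\begin{equation}\label{eq:sandwich}
\inf_\Omega g_{kij}\;\le\;T_k\,z_{kij}(\p)\;\le\;\sup_\Omega g_{kij}\qquad\text{for all }\p\in\Omega .
\end{equation}

\paragraph*{Step 2: Log-Odds Control Rewards.}
Suppose that corresponding log-odds of $\p,\q\in\Int$ differ by at most $h$. We claim that, for all $k$ and $i$,
\begin{equation}\label{eq:reward}
|r_{ki}(\p)-r_{ki}(\q)|\le(N-1)\,\delta h/2 .
\end{equation}
Replace $\p_l$ by $\q_l$ for one opponent $l$ at a time. In one such replacement, write $p=\p_l$ and $q=\q_l$, and let $f_a$ be the value of $r_{ki}$ when $l$ plays action $a$ and the others keep their current strategies. Averaging the influence bound over the others' actions gives $|f_a-f_b|\le\delta$. The reward changes by
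\[
\sum_a p_af_a-\sum_b q_bf_b=\sum_{a,b}p_aq_b\,(f_a-f_b)=\sum_{a<b}(p_aq_b-p_bq_a)(f_a-f_b).
\]
Moreover,
\[
\frac{|p_aq_b-p_bq_a|}{p_aq_b+p_bq_a}=\tanh\Bigl(\frac12\Bigl|\ln\frac{p_a}{p_b}-\ln\frac{q_a}{q_b}\Bigr|\Bigr)\le\frac h2,
\qquad\text{and}\qquad
\sum_{a<b}(p_aq_b+p_bq_a)\le1 .
\]
So each of the $N-1$ replacements changes the reward by at most $\delta h/2$, which proves \eqref{eq:reward}.

\paragraph*{Step 3: The Limit Set is a Point.}
Let $T=\min_kT_k$, and let $R<\infty$ be the supremum of $|r_{ki}(\p)-r_{ki}(\q)|$ over all $\p,\q\in\Omega$ and all $k,i$. Each reward gap varies by at most $2R$ on $\Omega$. By \eqref{eq:sandwich}, each log-odds varies by at most $2R/T$ on $\Omega$. Now \eqref{eq:reward} gives
\[
R\le\frac{\delta(N-1)}{T}\,R,
\]
and so $R=0$. Every log-odds is then constant on $\Omega$, so $\Omega$ is a single point $\NE$.

For $\Omega=\{\NE\}$, \eqref{eq:sandwich} is the QRE condition \eqref{eq:qre}. Any QRE is a constant trajectory, so it lies in $\Omega$ and equals $\NE$. Finally, each trajectory lies in the compact set $\Delta$ and has $\NE$ as its only limit point, so it converges to $\NE$.
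\end{proof}

\begin{remark}
Stability and a rate are not part of the statement, but they follow from the same two steps. Let $h(t)=\max_{k,i,j}|z_{kij}(\x(t))-z_{kij}(\NE)|$. Subtract \eqref{eq:average} for the constant trajectory $\NE$ from \eqref{eq:average} for $\x(t)$, divide by $T_k$, and apply \eqref{eq:reward} to obtain
\[
h(t)\le e^{-Tt}h(0)+\delta(N-1)\int_0^te^{-T(t-s)}h(s)\,ds .
\]
Gr\"onwall's inequality for $e^{Tt}h(t)$ yields $h(t)\le h(0)\,e^{-(T-\delta(N-1))t}$.
\end{remark}

\subsection{Limit Sets under Arbitrary Exploration}

The estimate in Step 2 was chosen for brevity, and it loses a factor of two. With the optimal estimate, the same argument determines how far apart two long-run outcomes can be at any level of exploration. The proof is in the Appendix.

\begin{theorem}\label{thm:sharp}
Let $\Gamma$ be a finite game with $N$ agents, influence bound $\delta$ and $T=\min_kT_k>0$. Put $\beta=\delta(N-1)/(2T)$, and let $m$ be the largest solution of $m=\tanh(\beta m)$. Then any two limit points $\p,\q$, of the same or of different trajectories, satisfy
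\[
\tfrac12\|\p_k-\q_k\|_1\le m\qquad\text{for all }k .
\]
In particular, the conclusion of Theorem \ref{thm:main} holds whenever $T\ge\delta(N-1)/2$. For all $N\ge2$ and $\delta,T>0$, there is a game attaining the bound, and it has several QRE if $T<\delta(N-1)/2$.
\end{theorem}

\subsection{Discussion of Results}\label{sec:discussion}

We compare the proof of Theorem \ref{thm:main} with the two existing routes, each in the shortest form known to us.

The \emph{monotonicity route} of \cite{hbp} can be shortened by differentiating the Kullback--Leibler divergence directly. It still needs an existence theorem for the equilibrium and a Lyapunov argument. It also needs the monotonicity result of \cite{melo}, which plays a bound on the interactions against the strong convexity of negative entropy.

The \emph{contraction route} of \cite{cms} was developed for a different dynamic, but it adapts to \eqref{eq:ql} and we count it as known. One lifts the dynamics to Q-values, differentiates the rewards through the softmax map, and turns a bound on this Jacobian into a Lipschitz bound. Banach's theorem then supplies the equilibrium. A separate Gr\"onwall-type argument for the maximum norm shows that it attracts the flow.

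Both routes first produce an equilibrium and then track a distance to it over time. Working with $\Omega$ removes both tasks. The dynamics enter only through the explicit average \eqref{eq:average}, and the single equation $R=0$ gives existence, uniqueness and convergence. The convexity or Jacobian estimate is replaced by the identity of Step 2. Its two factors are exactly the quantities already under control: a difference of rewards, bounded by $\delta$, and a difference of cross-products, bounded through the log-odds.

The monotonicity framework has other uses. In \cite{hbp} it also gives convergence in weighted monotone games at every positive exploration rate. Our argument sees only the size of the interactions, and we do not reprove that result or the results of \cite{hbp} on social welfare.

\section{Conclusion}

Convergence of Q-Learning under sufficient exploration follows from two facts: scaled log-odds are averages of past reward gaps, and rewards respond to log-odds with bounded gain. Applied to the set of all limit points, these facts give a short and self-contained proof of the theorem of \cite{hbp}. By Theorem \ref{thm:sharp}, any guarantee below half of the original threshold must use more information about the game than $\delta$ and $N$.

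\section*{Appendix}

\subsection*{The Optimal Threshold}

The following inequality is known; see Cohen and Fausti \cite[Theorem 5.1]{cf}. We include a proof.

\begin{lemma}\label{lem:tv}
If corresponding log-odds of two positive probability vectors $p,q$ differ by at most $h$, then $\frac12\|p-q\|_1\le\tanh(h/4)$.
\end{lemma}

\begin{proof}
Assume $p\ne q$. Let $A=\{a:p_a>q_a\}$, $P=\sum_{a\in A}p_a$ and $Q=\sum_{a\in A}q_a$, so that $0<Q<P<1$. Put $u=\sqrt{P(1-Q)}$ and $v=\sqrt{Q(1-P)}$, so that $u>v>0$. Summing $p_aq_b\le e^hp_bq_a$ over $a\in A$ and $b\notin A$ gives $u^2\le e^hv^2$. The inequality of arithmetic and geometric means gives $u+v\le1$. Therefore
\[
\tfrac12\|p-q\|_1=P-Q=u^2-v^2\le\frac{u-v}{u+v}=\tanh\Bigl(\frac12\ln\frac uv\Bigr)\le\tanh\frac h4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Define $\Omega$ and $R$ as before, and let $d$ be the supremum of $\frac12\|\p_k-\q_k\|_1$ over all $\p,\q\in\Omega$ and all $k$. In each replacement of Step 2, the numbers $f_a$ lie within $\delta/2$ of some constant $c$. Hence
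\[
\Bigl|\sum_a(p_a-q_a)f_a\Bigr|=\Bigl|\sum_a(p_a-q_a)(f_a-c)\Bigr|\le\frac\delta2\,\|p-q\|_1 ,
\]
and so $R\le\delta(N-1)d$. By \eqref{eq:sandwich}, each log-odds varies by at most $2R/T$ on $\Omega$. Lemma \ref{lem:tv} then gives
\[
d\le\tanh\frac{R}{2T}\le\tanh(\beta d).
\]
Since $\tanh\beta<1$, the intermediate value theorem provides a solution of $\mu=\tanh(\beta\mu)$ in $[d,1)$. Thus $d\le m$. If $\beta\le1$, then $\tanh(\beta\mu)<\mu$ for all $\mu>0$, so $m=0$. In that case $\Omega$ is a single point, and the last paragraph of Step 3 applies.

For sharpness we use the standard Curie--Weiss coordination game (compare \cite{bd,wang}). Give each agent two actions, exploration rate $T$, and rewards $r_{ki}(\x)=\delta\sum_{l\ne k}x_{li}$. The influence bound is $\delta$. By \eqref{eq:qre}, the profile in which every agent plays $\bigl(\frac{1+\mu}2,\frac{1-\mu}2\bigr)$ is a QRE exactly when
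\[
T\ln\frac{1+\mu}{1-\mu}=\delta(N-1)\mu,\qquad\text{that is,}\qquad\mu=\tanh(\beta\mu).
\]
The choices $\mu=\pm m$ give constant trajectories $\p,\q$ with $\frac12\|\p_k-\q_k\|_1=m$. If $\beta>1$, then $\tanh(\beta\mu)>\mu$ for small $\mu>0$, so $m>0$ and these QRE are distinct.
\end{proof}

\end{document}
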